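# Containment of Simple Conjunctive Regular Path Queries: The Remaining Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueira et al. (KR 2020) classified the containment problem for conjunctive regular path queries (CRPQs) whose atoms are labels ($a$), sets of labels ($A$), or their Kleene closures ($a^*$, $A^*$). They left open containment of CRPQ$(a,A^*)$ in CRPQ$(a,a^*)$ and in CRPQ$(A)$, both of which lie between $\Pi_2^p$ and PSpace. We show that the first problem is PSpace-complete. It is already hard for two path-shaped queries over two labels, and for one fixed left query over three labels. The second problem is $\Pi_2^p$-complete. It becomes PSpace-hard if we allow one union of queries on the right, one atom $a^*$ on the right, or one closure of two words of length two on the left. We also show that containment of two-way CRPQs in conjunctive queries is PSpace-hard, whereas the one-way problem is known to be in $\Pi_2^p$.

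## 1 Introduction

Conjunctive regular path queries (CRPQs) extend conjunctive queries with atoms that ask for a path whose label belongs to a regular language. They form the navigational core of query languages for knowledge bases and graph databases. To rewrite such a query safely, an optimizer has to decide containment, which is ExpSpace-complete (Florescu et al., 1998; Calvanese et al., 2000).

The regular expressions found in query logs are far simpler than those of the hardness proof. For this reason, Figueira, Godbole, Krishna, Martens, Niewerth and Trautner (2020) studied CRPQs with four kinds of atoms: a label $a$, a set $A=(a_1+\dots+a_n)$, and the closures $a^*$ and $A^*$. They showed that containment of an arbitrary CRPQ in CRPQ$(A)$, or in CRPQ$(a,a^*)$, is PSpace-complete. In both lower bounds, however, the left query is a complicated expression that generates well-formed tilings. They asked what happens when the left query is simple as well, that is, in CRPQ$(a,A^*)$.

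The difficulty is that neither query seems able to enforce an encoding. An atom $A^*$ on the left generates every word over $A$. The usual remedy is to let the right query list all possible errors, but here the right query has no union. Nor can it simulate a union with gadgets at the ends of the word, since without $A^*$ it cannot reach these ends. It can only look for one local pattern.

**Contribution.** We settle both cases, and they turn out to differ.

1. Containment of CRPQ$(a,A^*)$ in CRPQ$(a,a^*)$ is PSpace-complete, so the known upper bound cannot be improved. One closure $(a+b)^*$ on the left suffices. With three labels, the whole left query can be fixed in advance. The reduction never checks that a word encodes a computation. Instead, every counterexample is forced to be dominated by the run of a monotone system.
2. Containment of CRPQ$(A,A^*)$ in CRPQ$(A)$ is in $\Pi_2^p$. The reason is a fact about words: if two words can be joined without creating a factor in $A_1\cdots A_k$, then at most $k^4$ letters are needed to join them.
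3. The second result is sharp. Three small extensions of the problem are each PSpace-hard, again for a fixed left query.
4. Figueira et al. expected all their upper bounds to carry over to two-way queries. Unless $\Pi_2^p=$ PSpace, their bound for containment of CRPQs in conjunctive queries does not.

**Organization.** Section 2 fixes notation and Section 3 summarizes the results. Sections 4–7 contain the proofs. Section 8 covers related work, and Section 9 lists open questions.

## 2 Preliminaries

A **knowledge base** is a finite directed graph with labeled edges. A **CRPQ** has the form $Q(\bar x)\leftarrow y_1R_1z_1\wedge\dots\wedge y_mR_mz_m$, where the $R_i$ are regular expressions and $\bar x$ is a tuple of **distinguished** variables. An **embedding** maps variables to nodes so that, for every atom $yRz$, some path from the image of $y$ to the image of $z$ has its label in $L(R)$. The **answers** of $Q$ are the images of $\bar x$ under embeddings. We write $Q_1\subseteq Q_2$ if, on every knowledge base, each answer of $Q_1$ is an answer of $Q_2$.

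A **canonical model** of $Q_1$ is obtained by choosing a word of $L(R)$ for every atom $yRz$ and replacing the atom by a fresh path with that label. If the word is empty, $y$ and $z$ are identified. We have $Q_1\not\subseteq Q_2$ if and only if, on some canonical model, the distinguished tuple of $Q_1$ is not an answer of $Q_2$ (Calvanese et al., 2000). We call such a model a **counterexample**. The same criterion applies when $Q_2$ is a union of queries.

Fragments are named after the atoms they allow. For instance, CRPQ$(a,A^*)$ allows single labels and closures of sets, and CRPQ$(a)$ is the class of conjunctive queries. We freely concatenate allowed expressions, since fresh variables remove concatenation.

We use finite and left-infinite words. An expression $R$ **matches at** position $t$ of a word if a factor in $L(R)$ ends at $t$. A word **avoids** $R$ if it has no factor in $L(R)$. A **pattern** of length $k$ is a concatenation of $k$ sets of labels. For sets of integers, $X+Y=\{x+y : x\in X,\ y\in Y\}$. All intervals consist of integers.

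Our lower bounds use Boolean **path queries** and **lasso queries**,
$$\langle R\rangle:\ Q()\leftarrow xRy, \qquad\qquad \langle z;R\rangle:\ Q()\leftarrow x\,z\,x\wedge xRy,$$
where $z$ is a nonempty word. Inspecting their canonical models gives the following.

**Observation 2.1.** We have $\langle R\rangle\not\subseteq\langle R'\rangle$ if and only if some $w\in L(R)$ avoids $R'$. We have $\langle z;R\rangle\not\subseteq\langle R'\rangle$ if and only if $\cdots zzz\,w$ avoids $R'$ for some $w\in L(R)$. For a union of path queries on the right, the word must avoid all their expressions.

**Example.** The query $\langle aa(a+b)^*bb\rangle$ is contained in $\langle a(a+b)b\rangle$. Indeed, in each of its words, the letters at odd positions start with $a$ and end with $b$. It is not contained in $\langle aabb\rangle$, as the word $aababb$ shows.

## 3 Main Results

Table 1 gives the complexity of containment for all pairs of fragments.

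| left query \ right query | $a$ | $A$ | $(a,a^*)$, $(A,a^*)$ | $(a,A^*)$, $(A,A^*)$, CRPQ |
|---|---|---|---|---|
| $a$ | NP | NP | NP | NP |
| $A$, $(a,a^*)$, $(A,a^*)$ | $\Pi_2^p$ | $\Pi_2^p$ | $\Pi_2^p$ | $\Pi_2^p$ |
| $(a,A^*)$, $(A,A^*)$ | $\Pi_2^p$ | $\boldsymbol{\Pi_2^p}$ **(4.2)** | **PSpace (5.4)** | ExpSpace |
| CRPQ | $\Pi_2^p$ | PSpace | PSpace | ExpSpace |

*Table 1. Each problem is complete for the class shown. The bold entries are new and cover six pairs of fragments. The others follow from Chandra and Merlin (1977), Calvanese et al. (2000), Deutsch and Tannen (2002) and Figueira et al. (2020).*

The fragments CRPQ$(A)$ and CRPQ$(a,a^*)$ have the same complexity in every previously known entry. The new entries separate them, unless $\Pi_2^p=$ PSpace.

To obtain completeness we use two results of Figueira et al. (2020), numbered as in their arXiv version.

- **(F1)** Containment of CRPQ$(a,a^*)$ in CRPQ$(a)$ is $\Pi_2^p$-hard (their Theorem 6).
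- **(F2)** Containment of CRPQ in CRPQ$(A,a^*)$ is in PSpace (their Theorem 10).

## 4 No Transitive Closure on the Right

Far from the ends of a long path, a connected query of CRPQ$(A)$ behaves like a single pattern. A deterministic automaton that detects a pattern may need exponentially many states, so pumping only gives counterexamples of exponential size. We obtain a polynomial bound by turning avoidance into a pebble game.

**Lemma 4.1.** Let $P$ be a pattern of length $k\ge1$, let $B$ be a finite set of labels, and let $u,v$ be finite words. If $uwv$ avoids $P$ for some $w\in B^*$, then it does so for some $w\in B^*$ with $|w|\le k^4$.

*Proof.* Suppose that the shortest such $w$ has length $n>k^4$. Since $w$ avoids $P$, some set of $P$ does not contain $B$. Index the sets $A_j$ of $P$ by an interval $J$, chosen so that
$$D=\{j\in J: B\not\subseteq A_j\}$$
has minimum $0$. Let $L=\max D$. Then $J\subseteq(-k,k)$ and $L<k$.

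*Plans.* For a length $N$, place $u$ so that it ends at position $0$ and $v$ so that it starts at position $N+1$. Call an integer $i$ **$N$-open** if, for every $j\in J$, the position $i+j$ either lies in $[1,N]$ or is a position of $u$ or $v$ whose label is in $A_j$. For $w'\in B^N$, the word $uw'v$ avoids $P$ if and only if every $N$-open $i$ is **blocked** by some $t\in[1,N]$, meaning that $t-i\in D$ and $w'_t\notin A_{t-i}$.

An **$N$-plan** is a partial function $f:\mathbb Z\to[1,N]$, with $f(i)-i\in D$ wherever it is defined, such that:

- **(P1)** for every value $t$ of $f$, some label of $B$ lies outside $A_{t-i}$ for all $i\in f^{-1}(t)$;
- **(P2)** $f$ is defined on every $N$-open integer that lies outside $[1,N]$ or is a value of $f$.

An $N$-plan exists if and only if $uw'v$ avoids $P$ for some $w'\in B^N$. Given $w'$, map each $N$-open integer to a position that blocks it. Given $f$, put the labels from (P1) at the values of $f$, and a label of $B\setminus A_0$ at all other positions of $[1,N]$. An $N$-open $i$ is then blocked by $f(i)$ if this is defined. Otherwise it is blocked by position $i$, by (P2).

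Suppose that $L=0$. Then an $N$-plan exists exactly when no integer outside $[1,N]$ is $N$-open. For $N\ge k$, this condition does not depend on $N$, which contradicts the minimality of $n$. So $L\ge1$ and $k\ge2$.

*A long stable interval.* Take an $n$-plan $f$ with minimal domain. Then
$$\text{every } i\in \operatorname{dom}f\cap[1,n] \text{ has an $f$-preimage smaller than } i, \tag{1}$$
since otherwise $i$ could be removed from the domain. Put
$$C_t=\{f(i): i\le t<f(i)\}\subseteq(t,t+L].$$
Let $t\in[1,n]$. If $t\notin C_{t-1}$, then $C_t=C_{t-1}$ by (1). If $t\in C_{t-1}$, then $C_t$ is obtained by removing $t$, and adding $f(t)$ if this is defined and larger than $t$. Hence $|C_t|$ never increases. When $|C_t|=|C_{t-1}|$, the set $C_t$ arises from $C=C_{t-1}$ by a **step at time $t$**:

> If $t\notin C$, do nothing. If $t\in C$, choose $j\in D\setminus\{0\}$ with $t+j\notin C$, and replace $t$ by $t+j$.

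The size $|C_t|$ takes at most $k$ values. The interval $[k,n-k]$ has at least $k^4-2k+2>k(L^3+2L)$ elements. So $|C_t|$ is constant on some interval $[g,h+L]\subseteq[k,n-k]$ with $h=g+L^3+L$.

*A shorter route.* We claim that the shifted set $C_h-L$ can be reached from $C_g$ by steps at the times $g+1,\dots,g+L^3=h-L$.

A subset of $(t,t+L]$ is determined by its residues modulo $L$, which we view as pebbles on $\mathbb Z_L$. The choice $j=L$ is always allowed and moves no pebble. So in any $L$ consecutive steps we can leave all pebbles in place, or move one chosen pebble from $x$ to an unoccupied $x+j$ with $j\in D$.

Let $\gamma=\gcd D$, which divides $L$. Steps preserve the number of pebbles in each class modulo $\gamma$, so these numbers agree for $C_g$ and $C_h$. Each class is strongly connected by the edges $x\to x+j$ with $j\in D$.

If the pebbles are not yet on their targets, choose an occupied non-target $x$ and an unoccupied target $y$ in the same class. Take a simple path from $x$ to $y$. Move the last pebble on this path to $y$, then the previous pebble to the place where the last one started, and so on. This takes fewer than $L$ moves, and its only net effect is to empty $x$ and fill $y$. At most $L$ repetitions are needed. So $L^2$ moves, and hence $L^3$ steps, suffice. This proves the claim.

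*A shorter plan.* Let $n'=n-L$. Using the steps just constructed, define
$$f'(i)=\begin{cases} f(i) & \text{if } i\le g \text{ and } i\in\operatorname{dom} f,\\ i+j & \text{if } g<i\le h-L \text{ and the step at time $i$ replaces $i$ by } i+j,\\ f(i+L)-L & \text{if } i>h-L \text{ and } i+L\in\operatorname{dom}f.\end{cases}$$
All values lie in $[1,n']$. We show that $f'$ is an $n'$-plan, which contradicts the minimality of $n$.

For (P1), note that an element $y$ stays in the current set until time $y$, and that no step adds an element that is already present. So the second line is injective and shares no value with the first. Moreover, every value $y>h-L$ of the first two lines lies in $C_h-L$.

Suppose that the third line also takes such a value. Then some $i>h$ has $f(i)\in C_h$. It follows that $i\le h+L$ and $f(i)\in C_{i-1}$, and (1) gives $i\in C_{i-1}$. Thus $|C_i|<|C_{i-1}|$, contrary to the choice of the interval. So each fiber of $f'$ is a singleton or is contained in a possibly shifted fiber of $f$. This gives (P1).

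For (P2), let $i$ be $n'$-open, and either outside $[1,n']$ or a value of $f'$.

- If $i\le g$, then $i$ is $n$-open, because $g+k\le n'$. Also, $i\le0$ or $i$ is a value of $f$. So $i\in\operatorname{dom}f$.
- If $g<i\le h-L$, then $i$ is a value of one of the first two lines. It is therefore in the current set at time $i$, and the second line defines $f'(i)$.
- If $i>h-L$, then $i+L$ is $n$-open, because $h-L\ge k$. Also, $i+L>n$ or $i+L$ is a value of $f$. So $i+L\in\operatorname{dom}f$. ∎

**Theorem 4.2.** Containment of CRPQ$(A,A^*)$ in CRPQ$(A)$ is $\Pi_2^p$-complete, and so is containment of CRPQ$(a,A^*)$ in CRPQ$(A)$.

*Proof.* Hardness follows from (F1). For the upper bound, we show that $Q_1\not\subseteq Q_2$ always has a counterexample of polynomial size. It can then be guessed, and verified in coNP.

Remove concatenations from both queries and let $K$ be a counterexample. Embeddings in this proof must respect the distinguished tuple. Some connected component $C$ of $Q_2$ has no embedding in $K$. Let $s$ be its number of atoms.

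Call $C$ *leveled* if it has no distinguished variable and there is an integer-valued map $\lambda$ on its variables with $\lambda(z)=\lambda(y)+1$ for every atom $yAz$. Such a map is unique up to a shift, and we take its range to be $[0,k]$, where $1\le k\le s$. Let $A_j$ be the intersection of the sets $A$ over all atoms $yAz$ with $\lambda(z)=j$, and let $P=A_1\cdots A_k$. Then $C$ embeds in a simple directed path if and only if $C$ is leveled and the label of the path has a factor in $P$.

Suppose that $K$ expands an atom $B^*$ to a word longer than $s^4+2s+2$. Write this word as $uwv$ with $|u|=|v|=s+1$. If $C$ is leveled, then $uwv$ avoids $P$, and Lemma 4.1 gives $w'\in B^*$ with $|w'|\le s^4$ such that $uw'v$ avoids $P$. Otherwise let $w'=\varepsilon$. Replacing $w$ by $w'$ gives a smaller canonical model $K'$.

Consider an embedding of $C$ in $K'$. If it uses no node of the segment $w'$, endpoints included, it is also an embedding in $K$. If it uses such a node, its image lies within distance $s$ of that node, and so among the inner nodes of the path $uw'v$. Both cases are impossible, so $K'$ is a counterexample. Repeating this bounds the length of every expansion by $s^4+2s+2$. ∎

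## 5 Simple Transitive Closures on the Right

We now prove the main lower bound. We turn a computation into a monotone network, the network into one recurrence over the integers, and the recurrence into two patterns. These patterns differ only in the length of one gap, which will let a single expression of type $(a,a^*)$ capture both.

A **network** consists of a finite set $V$, nonempty relations $E_0,E_1\subseteq V\times V$, and four distinct nodes $s_0,s_1,q_0,q_1$. We require that:

- **(N1)** neither relation contains a loop $(v,v)$;
- **(N2)** no node has outgoing edges in both relations.

Let $Y_0=\{s_0,s_1\}$. Let $Y_{\tau+1}$ be the set of nodes that have both an $E_0$-predecessor and an $E_1$-predecessor in $Y_\tau$. The network **accepts** if $q_0,q_1\in Y_\tau$ for some $\tau$.

**Lemma 5.1.** Deciding whether a network accepts is PSpace-hard.

*Proof.* Fix a deterministic polynomial-space machine for a PSpace-complete language, and let its halting configurations repeat forever. On a given input, write configurations as cyclic words of polynomial length, with the state stored in the scanned cell. The next content of a cell is a function $\delta$ of the three cells centered at it.

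We first build a system of gates. Each gate $g$ has two input sets $I_0(g)$ and $I_1(g)$. It is on at time $\tau+1$ if each of these sets contains a gate that is on at time $\tau$. There are gates $\mathit{start}$ and $\mathit{accept}$, and a gate $[i,y]$ for every cell $i$ and every word $y$ of one, two or three cell contents. Their inputs are as follows.

- Both input sets of $\mathit{start}$ are empty.
- The gate $[i,\sigma_1\sigma_2]$ has $I_0=\{[i,\sigma_1]\}$ and $I_1=\{[i+1,\sigma_2]\}$.
- The gate $[i,\sigma_1\sigma_2\sigma_3]$ has $I_0=\{[i,\sigma_1\sigma_2]\}$ and $I_1=\{[i+1,\sigma_2\sigma_3]\}$.
- Both input sets of $[i,\sigma]$ consist of all $[i-1,y]$ with $|y|=3$ and $\delta(y)=\sigma$. They also contain $\mathit{start}$ if cell $i$ initially holds $\sigma$.
- Both input sets of $\mathit{accept}$ consist of all $[i,\sigma]$ where $\sigma$ contains the accepting state.

At time $0$, only $\mathit{start}$ is on. By induction, at time $3j+\ell$ with $\ell\in\{1,2,3\}$, the gate $[i,y]$ is on exactly if $|y|=\ell$ and $y$ starts at cell $i$ in the configuration after $j$ steps. So $\mathit{accept}$ is on at some time if and only if the machine accepts.

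Now let $V$ contain two copies $(g,0)$ and $(g,1)$ of each gate $g$. Let $E_i$ have edges from $(g',i)$ to both copies of $g$ whenever $g'\in I_i(g)$. Put $s_i=(\mathit{start},i)$ and $q_i=(\mathit{accept},i)$. Conditions (N1) and (N2) hold, and $Y_\tau$ consists of the copies of the gates that are on at time $\tau$. ∎

Next we store the entire run in one set of integers, with one residue class per node. Jeż and Okhotin (2011) use residue classes in a similar way to merge a system of equations over sets of numbers into one equation. Here we need an equation of a very particular form.

**Lemma 5.2.** Given a network, one can compute in polynomial time a finite nonempty set $T$ of integers greater than $27$, written in unary, such that some set $Z\subseteq3\mathbb N$ has the following properties.

- **(Z1)** $Z=\{0,3\}\cup\{t:\ t\in Z+T \text{ and } t-1\in Z+T\}$.
- **(Z2)** The network accepts if and only if $t,\,t+27\in Z$ for some $t$. Every such $t$ is at least $12$.

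*Proof.* We first choose $r:V\to\mathbb N$ such that the sum $r(v_1)+r(v_2)+r(v_3)$ determines the multiset $\{v_1,v_2,v_3\}$. Give $s_0,s_1,q_0,q_1$ the values $0,1,4,13$. These have the required property, since each exceeds three times the previous one.

Treat the other nodes greedily. A new value $x$ is suitable unless, for some $j\in\{1,2,3\}$, the number $jx$ plus a sum of $3-j$ earlier values equals a sum of three earlier values. To see this, cancel the common copies of $x$ in a violating equation and pad both sides with the value $0$. At most $3|V|^5$ numbers are excluded, so we can keep $\rho=\max r$ at most $3|V|^5$.

Let $M=3\rho+1$. A sum of three values determines its multiset even modulo $M$. The same holds for sums of two values, by padding with $0$. Define
$$X=\{r(v)+M\tau:\ v\in Y_\tau\},\qquad S_i=\{M+r(v)-r(u):\ (u,v)\in E_i\}\quad(i=0,1).$$
We claim that
$$X=\{0,1\}\cup\big((X+S_0)\cap(X+S_1)\big). \tag{2}$$
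The inclusion from left to right follows from the definition of $Y_\tau$, and clearly $0,1\in X$. Conversely, suppose that for both $i=0$ and $i=1$,
$$x=\big(r(w_i)+M\tau_i\big)+\big(M+r(v_i)-r(u_i)\big),$$
where $w_i\in Y_{\tau_i}$ and $(u_i,v_i)\in E_i$. Comparing the two expressions modulo $M$ gives the equality of multisets
$$\{w_0,v_0,u_1\}=\{w_1,v_1,u_0\}.$$
We have $u_0\ne v_0$ by (N1) and $u_0\ne u_1$ by (N2). So $u_0=w_0$, and symmetrically $u_1=w_1$. It follows that $v_0=v_1$, and then that $\tau_0=\tau_1$. Hence $v_0\in Y_{\tau_0+1}$ and $x=r(v_0)+M(\tau_0+1)\in X$. This proves (2).

Now put
$$Z=\{3x: x\in X\},\qquad T=\{3s: s\in S_0\}\cup\{3s-1: s\in S_1\}.$$
Every element of $S_i$ is at least $2\rho+1\ge27$, so every element of $T$ exceeds $27$. The elements of $Z+T$ are the numbers $3x$ with $x\in X+S_0$ and the numbers $3x-1$ with $x\in X+S_1$. So $t$ and $t-1$ both lie in $Z+T$ exactly if $t=3x$ for some $x\in(X+S_0)\cap(X+S_1)$. Thus (2) gives (Z1).

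For (Z2), suppose that $r(v)+M\tau+9=r(v')+M\tau'$ with $v\in Y_\tau$ and $v'\in Y_{\tau'}$. Since $9=r(q_1)-r(q_0)$, we get $\{v,q_1\}=\{v',q_0\}$. So $v=q_0$, $v'=q_1$ and $\tau=\tau'$. The numbers $t$ with $t,t+27\in Z$ are therefore exactly the numbers $3(4+M\tau)$ with $q_0,q_1\in Y_\tau$. ∎

We now pass to words over $\{0,1,2\}$, and write $\diamond$ for $(0+1+2)$. Let $m=\max T$ and
$$P=P_m\cdots P_2P_1,\qquad P_d=\begin{cases}0&\text{if } d\in T,\\ \diamond&\text{otherwise.}\end{cases}$$
The two patterns are the concatenations $P\cdot1$ and $P\cdot\diamond\cdot1$, written $P1$ and $P{\diamond}1$. We also need the words
$$\alpha=0^{m-4}\,10010,\qquad \alpha_\infty=\cdots000\,20020,\qquad \beta=1\,0^{26}\,1\,0.$$
Note that $\alpha_\infty$ and $\beta$ do not depend on the network.

**Lemma 5.3.** Let $u\in\{\alpha,\alpha_\infty\}$. The network accepts if and only if $uw\beta$ avoids both $P1$ and $P{\diamond}1$ for some $w\in\{0,1\}^*$. In that case $w$ can be chosen nonempty.

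*Proof.* Number the positions of $uw\beta$ so that $u$ ends at position $4$. Let $H$ be the set of positions whose letter is not $0$. Its elements below $5$ are $0$ and $3$.

Neither pattern matches at a position $t\le4$. In $\alpha_\infty$ there is no letter $1$, and in $\alpha$ each letter $1$ has fewer than $m$ letters before it.

At a position $t\ge5$, both patterns fit. There, $P1$ matches if and only if $t\in H$ and $t\notin H+T$. Likewise, $P{\diamond}1$ matches if and only if $t\in H$ and $t-1\notin H+T$. So the word avoids both patterns if and only if
$$t\in H+T \ \text{ and }\ t-1\in H+T\qquad\text{for all } t\in H \text{ with } t\ge5. \tag{3}$$

Suppose that (3) holds. The elements of $T$ are positive, so (Z1) and induction on $t$ give $H\subseteq Z$. The suffix $\beta$ provides two elements of $H$ at distance $27$. By (Z2), the network accepts.

Conversely, let $t,t+27\in Z$, so that $t\ge12$. Choose $w$ on the positions $5,\dots,t-1$ so that
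$$H=\{z\in Z: z\le t\}\cup\{t+27\}.$$
By (Z1), every $p\in H$ with $p\ge5$ satisfies $p,\,p-1\in Z+T$. The elements of $Z$ that witness this are smaller than $p-27\le t$, so they belong to $H$. Hence (3) holds. ∎

**Theorem 5.4.** Containment of CRPQ$(a,A^*)$ or CRPQ$(A,A^*)$ in CRPQ$(a,a^*)$ or CRPQ$(A,a^*)$ is PSpace-complete. Hardness holds for right queries that are path queries in CRPQ$(a,a^*)$, in each of the following settings.

1. There are only two labels $a,b$, and the left query is $\langle u\,(a+b)^*\,v\rangle$ for given words $u,v$.
2. There are only three labels, and the left query is one fixed lasso query in CRPQ$(a,A^*)$, whose only closure is a single $(a+b)^*$.

*Proof.* The upper bound is (F2). We reduce network acceptance to non-containment, which suffices because PSpace is closed under complement.

A **block** has type $0$ if it is a word in $aaa^*bb^*$, type $1$ if it is a word in $abb^*$, and type $2$ if it is $acb$. There are no other blocks. The words of $a(a+b)^*b$ are exactly the nonempty concatenations of blocks of types $0$ and $1$, so none of them is ill-formed. Define
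$$W=aa^*c^*bb^*,\qquad R_d=\begin{cases}aaa^*bb^*&\text{if } d\in T,\\ W&\text{otherwise,}\end{cases}\qquad R=R_m\cdots R_2\cdot a^*c^*b^*\cdot W\cdot ab .$$

We claim that a finite or left-infinite concatenation of blocks avoids $R$ if and only if its sequence of types avoids $P1$ and $P{\diamond}1$.

Note that $P_1=\diamond$, since $1\notin T$. The expression $W$ accepts every block, and $a^*c^*b^*$ accepts every block as well as the empty word. So a match of either pattern yields a match of $R$.

Conversely, consider a factor in $L(R)$, split into pieces according to $R$. In a concatenation of blocks, the factor $ba$ occurs exactly at the borders between blocks, and $ca$ never occurs.

- The piece for each $R_d$ starts with $a$, ends with $b$, and has no factor $ba$. So the pieces for $R_m,\dots,R_2$ lie in $m-1$ consecutive blocks, one in each. For $d\in T$, the block contains $aa$ and therefore has type $0$.
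- The piece for $a^*c^*b^*W$ is preceded by $b$ and has one or two maximal runs of $a$. Each of these runs starts a block, so exactly one or two blocks start in this piece.
- The final $ab$ is preceded by $b$. It therefore starts a block, which has type $1$.

Hence the sequence of types has a factor in $P1$ or in $P{\diamond}1$. This proves the claim.

Let $e$ be the morphism $0\mapsto aab$, $1\mapsto ab$, $2\mapsto acb$. For the two settings, take
$$Q_1=\big\langle\, e(\alpha)\;a(a+b)^*b\;e(\beta)\,\big\rangle \qquad\text{and}\qquad Q_1=\big\langle\, aab\,;\ e(20020)\;a(a+b)^*b\;e(\beta)\,\big\rangle ,$$
respectively. By Observation 2.1, the claim and Lemma 5.3, we have $Q_1\not\subseteq\langle R\rangle$ if and only if the network accepts. In the first setting $c$ does not occur in $Q_1$, so every $c^*$ can be deleted from $R$. In the second, $Q_1$ does not depend on the network. ∎

The first setting can be restated for regular expressions.

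**Corollary 5.5.** Given words $u,v\in\{a,b\}^*$ and a concatenation $R$ of expressions from $\{a,b,a^*,b^*\}$, it is PSpace-complete to decide whether $L\big(u(a+b)^*v\big)\subseteq L\big((a+b)^*R\,(a+b)^*\big)$.

## 6 Small Extensions

Lemma 4.1 concerns one pattern of fixed length, in a word whose letters can be chosen independently. We show that relaxing any one of these three conditions makes containment PSpace-hard.

**Theorem 6.1.** In each of the following cases there is a fixed lasso query $Q_1$ for which deciding $Q_1\subseteq Q_2$ is PSpace-hard.

- **(a)** $Q_1\in$ CRPQ$(a,A^*)$, and $Q_2$ is a union of two path queries in CRPQ$(A)$.
- **(b)** $Q_1$ has single labels and one atom $(0c+1c)^*$, and $Q_2$ is a path query in CRPQ$(A)$.
- **(c)** $Q_1\in$ CRPQ$(a,A^*)$, and $Q_2$ is a path query in CRPQ$(A,a^*)$ with only one closure.

*Proof.* We use Observation 2.1 and Lemma 5.3 with $u=\alpha_\infty$. On left-infinite words over $\{0,1,2\}$, the patterns $P1$ and ${\diamond}P1$ match at the same positions. We may thus work with two patterns of equal length,
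$$F={\diamond}P1=F_{m+1}\cdots F_0,\qquad F'=P{\diamond}1=F'_{m+1}\cdots F'_0 .$$

**(a)** Take $Q_1=\langle0;\ 20020\,(0+1)^*\beta\rangle$, and let $Q_2$ be the union of $\langle F\rangle$ and $\langle F'\rangle$.

**(b)** Let $\varphi$ be the morphism $\sigma\mapsto\sigma c$, and take $Q_1=\langle 0c;\ \varphi(20020)\,(0c+1c)^*\varphi(\beta)\rangle$. Let $Q_2=\langle G\rangle$, where $G=G_{2m+3}\cdots G_0$ is given by
$$G_{2i}=F_i\cup\{c\},\qquad G_{2i+1}=F'_i\cup\{c\}.$$
Place letter $t$ of a word $x$ at position $2t$ of $\varphi(x)$. Then $G$ matches at $2t$ if and only if $F$ matches $x$ at $t$. It matches at $2t+1$ if and only if $F'$ matches $x$ at $t$. So $\varphi(x)$ avoids $G$ exactly when $x$ avoids $F$ and $F'$.

**(c)** Here the closure in $Q_2$ will force the padding that $Q_1$ provided in (b). Let $\Gamma=\{0,1,2,c\}$, and let $\psi$ be the morphism
$$\sigma\mapsto\sigma\,c\,0\,ccc\,0\,c^7 .$$
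The word $\psi(\sigma)$ has length $14$, and its letters other than $c$ are at offsets $0$, $2$ and $6$. Define $G=G_{14m+20}\cdots G_0$ by
$$G_{14i+2}=F_i\cup\{c\},\qquad G_{14i+6}=F'_i\cup\{c\},\qquad G_{12}=\{c\},$$
and $G_j=\Gamma$ for all other $j$. Take
$$Q_1=\big\langle\psi(0);\ \psi(20020)\,(0+1+c)^*\,\psi(\beta)\big\rangle,\qquad Q_2=\langle R\rangle,\qquad R=G\;c^*\,\Gamma^{13}\,(0+1+2).$$

Consider a word $y=\psi(\alpha_\infty)\,y'\,\psi(\beta)$ with $y'\in\{0,1,c\}^*$. Number its positions so that the images of the letters of $\alpha_\infty$ start at multiples of $14$. Let $N$ be the set of positions whose letter is not $c$. Call $y$ *aligned* if $N$ consists of exactly the positions congruent to $0$, $2$ or $6$ modulo $14$.

If $y$ is aligned, its letters at multiples of $14$ spell a word $x=\alpha_\infty w\beta$ with $w\in\{0,1\}^*$. The six nonzero differences between $0$, $2$ and $6$ are distinct modulo $14$. So from a position of $N$, only one of the offsets $2$, $6$, $12$ leads back to a letter other than $c$. This gives:

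- $G$ does not match at $14t$, because position $14t-12$ does not carry $c$;
- $G$ matches at $14t+2$ if and only if $F$ matches $x$ at $t$;
- $G$ matches at $14t+6$ if and only if $F'$ matches $x$ at $t$.

Suppose that $x=\alpha_\infty w\beta$ avoids $F$ and $F'$. Then $y=\psi(x)$ is aligned, and $G$ matches at no position of $N$. If $R$ matched at $p$, then $p\in N$ and hence $p-14\in N$. The piece for $c^*$ would then be empty, and $G$ would match at $p-14$. So $y$ avoids $R$.

Conversely, suppose that $y$ avoids $R$. Taking the piece for $c^*$ to be empty shows that
$$G \text{ does not match at } p-14 \text{ for any } p\in N. \tag{4}$$
We claim that $p\in N$ implies $p-14\in N$. This holds within $\psi(\alpha_\infty)$, so if it fails there is a least counterexample $p$. All elements of $N$ below $p$ are then congruent to $0$, $2$ or $6$, and in particular are even. Every $G_j$ contains $c$, and $G_j=\Gamma$ for odd $j$. So $G$ matches at every odd position below $p$. By (4), $p-14$ is even, and therefore $G$ matches at $p-15$. As position $p-14$ carries $c$, the expression $R$ matches at $p$. This contradiction proves the claim.

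By the claim, all elements of $N$ are congruent to $0$, $2$ or $6$. The word $y$ ends with $\psi(0)$, starting at some position $q$. Since $q,q+2,q+6\in N$, the number $q$ is a multiple of $14$. Applying the claim repeatedly to these three positions shows that $y$ is aligned.

By (4), neither $F$ nor $F'$ matches the corresponding word $x$ before its last position. They do not match there either, since $x$ ends in $0$ and both patterns end in $1$. So $x$ avoids $F$ and $F'$. ∎

## 7 Two-Way Queries

A two-way CRPQ (C2RPQ) may use inverse labels $d^-$, which traverse a $d$-edge backwards. Its canonical models are defined as before, with a reversed edge for each inverse label, and they again characterize containment (Calvanese et al., 2000).

Containment of CRPQ in CRPQ$(a)$ is in $\Pi_2^p$ (Figueira et al., 2020, Theorem 4). With inverses on the left, however, a conjunctive query can simulate sets of labels. We use the zigzag encoding known from reductions of constraint satisfaction problems to digraphs (Feder and Vardi, 1998; Bulín et al., 2015).

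**Proposition 7.1.** Containment of C2RPQ in CRPQ$(a)$ is PSpace-hard, even for a fixed left query.

*Proof.* Take $Q_1$ and $Q_2$ from Theorem 6.1(b), and call the four labels $\sigma_1,\dots,\sigma_4$. Let $d,\#_0,\dots,\#_4$ be new labels. For a set $A$, define
$$\zeta(A)=\#_0\,z_1\,\#_1\,z_2\,\#_2\,z_3\,\#_3\,z_4\,\#_4,\qquad z_j=\begin{cases}d\,d^-d&\text{if }\sigma_j\in A,\\ d&\text{otherwise.}\end{cases}$$
Obtain $Q_1'$ from $Q_1$ by replacing each label $\sigma$ with $\zeta(\{\sigma\})$. Obtain $Q_2'$ from $Q_2$ by replacing each set $A$ with $\zeta(A)$. An atom $x\,d^-y$ is the same as $y\,d\,x$, so $Q_2'$ is in CRPQ$(a)$.

The canonical models of $Q_1'$ arise from the canonical models $K$ of $Q_1$ by replacing each $\sigma$-edge with an oriented path $\zeta(\{\sigma\})$. The separators $\#_j$ force a walk labeled $\zeta(A)$ to cross exactly one such path, segment by segment. The word $dd^-d$ can cross both kinds of segment, whereas $d$ can cross only a segment $d$. So $\zeta(A)$ crosses $\zeta(\{\sigma\})$ if and only if $\sigma\in A$.

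Hence $Q_2'$ embeds in the new model exactly when $Q_2$ embeds in $K$. It follows that $Q_1'\subseteq Q_2'$ if and only if $Q_1\subseteq Q_2$. ∎

## 8 Related Work

The closest work is that of Figueira et al. (2020), who defined the fragments and posed the two problems solved here. Their Theorems 5 and 8 give PSpace-hardness for right queries in CRPQ$(A)$ and CRPQ$(a,a^*)$, generalizing a result of Björklund et al. (2013). In these reductions the left side is an automaton or a general regular expression that depends on the instance. Theorems 6.1(b) and 5.4 strengthen both bounds to a fixed left query. Simulating a wildcard by a sequence of closures of single labels, as our expression $W$ does, is an idea from their Theorem 8.

Deutsch and Tannen (2002) studied containment for fragments inspired by XPath. Figueira (2020) restricted the shape of the queries instead of their expressions. Figueira and Romero (2023) treated queries with finite languages under several semantics. Simple expressions have since been considered for boundedness (Figueira et al., 2024) and minimization (Figueira et al., 2025). We know of no earlier solution to either open case.

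Martens et al. (2009) proved that inclusion is PSpace-complete for concatenations of expressions of types $a$ and $A^*$. There, closures of sets may occur anywhere in the right expression. In Corollary 5.5 they occur only at its two ends, which is what containment in a Boolean query of CRPQ$(a,a^*)$ requires.

Patterns made of letters and wildcards are known as partial words. Deciding whether some bi-infinite word avoids a given finite set of partial words is NP-hard (Blanchet-Sadri et al., 2009) and in PSpace (Blakeley et al., 2010). Lemmas 4.1 and 5.3 concern the variant with a prescribed prefix and suffix. They show that this variant is in NP for one partial word and PSpace-hard for two.

Two ingredients of our proofs are classical. The numbering $r$ in Lemma 5.2 is a greedily constructed $B_3$-set, a generalization of a Sidon set. Shifting indistinguishable pebbles along a path, as in Lemma 4.1, is standard in pebble motion (see Kornhauser et al., 1984).

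## 9 Conclusions and Further Work

The complexity of containment is now known for every pair of the simple CRPQ fragments in Table 1. For simple left queries with closures of sets, a right query without closures keeps the problem in $\Pi_2^p$. One closure or one union on the right raises it to PSpace-hardness. Some finer questions remain.

- Theorem 5.4 uses many closures and no sets in the right query, while Theorem 6.1(c) uses one closure and many sets. What is the complexity for right queries in CRPQ$(a,a^*)$ with a bounded number of closures?
- Is there a hard fixed left query over two labels when the right query is a path query in CRPQ$(a,a^*)$?
- What is the optimal exponent in Lemma 4.1?

## References

- H. Björklund, W. Martens, T. Schwentick (2013). Validity of tree pattern queries with respect to schema information. *MFCS*.
- B. Blakeley, F. Blanchet-Sadri, J. Gunter, N. Rampersad (2010). On the complexity of deciding avoidability of sets of partial words. *Theor. Comput. Sci.* 411.
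- F. Blanchet-Sadri, R. Jungers, J. Palumbo (2009). Testing avoidability on sets of partial words is hard. *Theor. Comput. Sci.* 410.
- J. Bulín, D. Delić, M. Jackson, T. Niven (2015). A finer reduction of constraint problems to digraphs. *Log. Methods Comput. Sci.* 11(4).
- D. Calvanese, G. De Giacomo, M. Lenzerini, M. Y. Vardi (2000). Containment of conjunctive regular path queries with inverse. *KR*.
- A. K. Chandra, P. M. Merlin (1977). Optimal implementation of conjunctive queries in relational data bases. *STOC*.
- A. Deutsch, V. Tannen (2002). Optimization properties for classes of conjunctive regular path queries. *DBPL 2001*.
- T. Feder, M. Y. Vardi (1998). The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28(1).
- D. Figueira (2020). Containment of UC2RPQ: the hard and easy cases. *ICDT*.
- D. Figueira, A. Godbole, S. Krishna, W. Martens, M. Niewerth, T. Trautner (2020). Containment of simple conjunctive regular path queries. *KR*; arXiv:2003.04411.
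- D. Figueira, S. Krishna, O. S. Mishra, A. Padmanabha (2024). Boundedness for unions of conjunctive regular path queries over simple regular expressions. *KR*; arXiv:2407.20782.
- D. Figueira, R. Morvan, M. Romero (2025). Minimizing conjunctive regular path queries. *PODS*; arXiv:2504.00612.
- D. Figueira, M. Romero (2023). Conjunctive regular path queries under injective semantics. *PODS*; arXiv:2304.06232.
- D. Florescu, A. Levy, D. Suciu (1998). Query containment for conjunctive queries with regular expressions. *PODS*.
- A. Jeż, A. Okhotin (2011). One-nonterminal conjunctive grammars over a unary alphabet. *Theory Comput. Syst.* 49(2).
- D. Kornhauser, G. Miller, P. Spirakis (1984). Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *FOCS*.
- W. Martens, F. Neven, T. Schwentick (2009). Complexity of decision problems for XML schemas and chain regular expressions. *SIAM J. Comput.* 39(4).
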